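# Barzilai–Borwein Scaling in Multiobjective Proximal Gradient Methods: Sharp Linear Convergence and Self-Induced Imbalances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling each objective by its smoothness constant removes objective imbalances from the multiobjective proximal gradient method. It gives the complexity $O(\kappa\log(1/\varepsilon))$, where $\kappa$ is the largest individual condition number. When these constants are unknown, Chen, Tang and Yang recommend Barzilai–Borwein scaling with an Armijo line search and suggest that it retains this rate. We show that the worst-case complexity of that method is $\Theta(\kappa^2\log(1/\varepsilon))$ for every number $m\ge2$ of objectives. The upper bound improves the known cubic bound for composite problems. The lower bound holds on balanced problems, where the unscaled method is faster by a factor of order $\kappa$. The slowdown occurs for three quadratics in $\mathbb R^3$, and on an open set of initial data for five quadratics in $\mathbb R^5$. With enough objectives, it survives a max-type nonmonotone line search with any fixed window. A safeguard that needs no additional subproblem per iteration restores linear dependence on $\kappa$.

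**Keywords:** Multiobjective optimization · Barzilai–Borwein method · Linear convergence · Worst-case complexity

**Mathematics Subject Classification:** 90C29 · 90C30

## 1 Introduction

A multiobjective descent method approaches the Pareto set through steps that improve all objectives. The basic examples are the steepest descent method of Fliege and Svaiter [7] and the proximal gradient method (PGMO) of Tanabe et al. [12]. The latter applies to

$$\min_{x\in\mathbb R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m. \tag{MCOP}$$

Throughout, $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex with $\mu_i>0$, and $g_i$ is proper, closed and convex.

The linear rates of these methods are governed by $L_{\max}/\mu_{\min}$ [8, 13], which can be large even when each objective is well conditioned. Chen, Tang and Yang [5] remove this *objective imbalance* by dividing the model of $F_i$ by a parameter $\alpha_i$. With $\alpha_i=L_i$, their scaled method (SPGMO) depends only on

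$$\kappa:=\max_i L_i/\mu_i .$$

In practice the $L_i$ are unknown. One then takes $\alpha_i$ to be the Barzilai–Borwein (BB) quotient [1] of $f_i$ and performs a line search. This method was introduced in [3, 4], and it is the line-search version of SPGMO tested in [5].

The theory of this version is incomplete. The bound in [4, Theorem 4.3] is of order $\kappa^3$. The estimates in [5, Section 5.2] give order $\kappa$ for the fixed choices $\alpha=\mu$ and $\alpha=L$. They use a merit function that depends on $\alpha$, so they cannot be chained directly when $\alpha$ varies. The closing remark of that section suggests, without proof, that any choice $\alpha_i^k\in[\mu_i,L_i]$ does roughly as well. For one objective, the worst-case behavior of the BB method has recently been studied in [11, 14]. We know of no lower bound that separates the multiobjective method from it. This leads to our question: *can BB scaling create an imbalance that the problem does not have, and how much can this cost?*

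Our contributions are the following.

(i) For arbitrary varying parameters $\alpha_i^k\in[\mu_i,L_i]$, one fixed merit function contracts by $1-\sigma(1-\sigma)/\kappa^2$ per iteration. Here $\sigma\in(0,1)$ is the Armijo constant.

(ii) We construct quadratic objectives with identical spectra on which BB scaling converges with ratio $1-\Theta(\kappa^{-2})$. For five objectives, the slow trajectory is attracting. The construction also covers the nonmonotone line search of [9], as used in [3].

(iii) We prove a matching lower bound for two objectives in $\mathbb R^3$. Thus the complexity is $\Theta(\kappa^2\log(1/\varepsilon))$ for every $m\ge2$, whereas it is $O(\kappa\log(1/\varepsilon))$ for $m=1$.

(iv) We give a safeguard that retains BB scaling after every unit step and has complexity $O(\kappa\log(1/\varepsilon)+m\log(2\kappa))$.

Section 2 fixes notation. Section 3 recalls the method and proves the upper bound. Sections 4 and 5 contain the quadratic and bi-objective lower bounds. Section 6 presents the safeguard, and Section 7 concludes.

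## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and use $\preceq$ and $\prec$ for the componentwise orders. Norms are Euclidean.

**Definition 2.1.** A point $x^*\in\operatorname{dom}F$ is a *Pareto solution* if no $x$ satisfies $F(x)\preceq F(x^*)$ and $F(x)\ne F(x^*)$. The set of Pareto solutions is denoted by $\mathcal P$.

For $x\in\operatorname{dom}F$, put

$$\Delta(x,z):=\min_{i\in[m]}\frac{F_i(x)-F_i(z)}{\mu_i},\qquad u_0^\mu(x):=\sup_z\Delta(x,z).$$

The function $u_0^\mu$ is the scaled merit function of [4, 5]. We also use

$$E(x):=\sup_{F(z)\preceq F(x)}\Big\{\Delta(x,z)+\frac\sigma2\|x-z\|^2\Big\},$$

which is finite by strong convexity.

**Proposition 2.1.** *For all $x\in\operatorname{dom}F$, we have $\frac12\operatorname{dist}(x,\mathcal P)^2\le u_0^\mu(x)\le E(x)$.*

*Proof.* The function $-\Delta(x,\cdot)$ is 1-strongly convex and vanishes at $x$. Its minimizer $z^*$ therefore satisfies $u_0^\mu(x)=\Delta(x,z^*)\ge\frac12\|x-z^*\|^2$. In particular, $F(z^*)\preceq F(x)$. Any point dominating $z^*$ would be a second minimizer, so $z^*\in\mathcal P$. ∎

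## 3 Scaled proximal gradient method with BB scaling

Set $\psi_i^k(d):=\langle\nabla f_i(x^k),d\rangle+g_i(x^k+d)-g_i(x^k)$.

**Algorithm 1** (SPGMO with BB scaling and line search [3–5]). Choose $x^0\in\operatorname{dom}F$ and $x^{-1}\ne x^0$. For $k=0,1,\dots$:

1. For $i\in[m]$, set
$$\alpha_i^k=\frac{\langle\nabla f_i(x^k)-\nabla f_i(x^{k-1}),\,x^k-x^{k-1}\rangle}{\|x^k-x^{k-1}\|^2}.\tag{1}$$
2. Compute
$$d^k=\arg\min_d\Big\{\max_{i\in[m]}\frac{\psi_i^k(d)}{\alpha_i^k}+\frac12\|d\|^2\Big\},\tag{2}$$
and stop if $d^k=0$.
3. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$F_i(x^k+td^k)\le F_i(x^k)+\sigma t\,\psi_i^k(d^k)\quad\text{for all }i\in[m].\tag{3}$$
4. Set $x^{k+1}=x^k+t_kd^k$.

The quotients (1) lie in $[\mu_i,L_i]$. Implementations truncate them to a wide interval, and we take this truncation to be inactive, as in the rate analysis of [4]. The *nonmonotone search with window $W$* replaces $F_i(x^k)$ in (3) by $\max_{0\le l\le\min\{k,W\}}F_i(x^{k-l})$. For either search, convexity implies that the accepted stepsizes form an interval containing $0$.

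The following result is quoted for comparison only.

**Theorem 3.1** ([4, Theorem 4.3], with backtracking factor $1/2$). *Algorithm 1 satisfies*
$$u_0^\mu(x^{k+1})\le\big(1-\sigma(1-\sigma)\kappa^{-3}\big)u_0^\mu(x^k).$$

We first establish an inequality that does not depend on how $\alpha^k$ is chosen.

**Lemma 3.1.** *Perform steps 2–4 with any $\alpha^k\succeq\mu$. Then the following hold.*

*(i) Objective $i$ accepts every $t\le\min\{1,2(1-\sigma)\alpha_i^k/L_i\}$.*

*(ii) With $\nu_k:=\min_i\mu_i/\alpha_i^k$, we have $E(x^{k+1})\le(1-\sigma t_k\nu_k)E(x^k)$.*

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $\psi=\max_i\psi_i/\alpha_i$. Optimality in (2) gives $-d\in\partial\psi(d)$, that is,

$$\langle d,x-z\rangle\le\psi(z-x)-\psi(d)-\|d\|^2\quad\text{for all }z.\tag{4}$$

Taking $z=x$ yields $\psi_i(d)\le\alpha_i\psi(d)\le-\alpha_i\|d\|^2$. Assertion (i) now follows from
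$$F_i(x+td)-F_i(x)\le t\psi_i(d)+\tfrac12L_it^2\|d\|^2,\qquad 0\le t\le1.$$

For (ii), let $F(z)\preceq F(x^+)$. Then $F(z)\preceq F(x)$, so $\Delta(x,z)\ge0$. Put $R:=\Delta(x,z)+\frac12\|x-z\|^2$. Strong convexity gives
$$\psi_i(z-x)\le F_i(z)-F_i(x)-\tfrac{\mu_i}2\|x-z\|^2\le-\mu_iR,$$
and hence $\psi(z-x)\le-\nu R$. By (4) and $t\le1$,
$$\tfrac12\|x^+-z\|^2\le\tfrac12\|x-z\|^2-t\nu R-t\psi(d).$$
By (3) and $\alpha_i\ge\mu_i$,
$$\Delta(x^+,z)\le\Delta(x,z)+\sigma t\psi(d).$$
Adding $\sigma$ times the first inequality to the second cancels $\psi(d)$. Since $R\ge\Delta(x,z)+\frac\sigma2\|x-z\|^2$, we obtain
$$\Delta(x^+,z)+\tfrac\sigma2\|x^+-z\|^2\le(1-\sigma t\nu)\big(\Delta(x,z)+\tfrac\sigma2\|x-z\|^2\big).$$
Taking the supremum over $z$ proves (ii). ∎

**Theorem 3.2.** *Replace (1) by any choice $\alpha_i^k\in[\mu_i,L_i]$. Then*
$$E(x^{k+1})\le\Big(1-\frac{\sigma(1-\sigma)}{\kappa^2}\Big)E(x^k).$$
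*If instead $\alpha^k=\ell_k\mu$ with scalars $\ell_k\in[1,\kappa]$, the same bound holds with $\kappa$ in place of $\kappa^2$.*

*Proof.* In the first case, Lemma 3.1(i) gives $t_k\ge(1-\sigma)/\kappa$, and $\nu_k\ge1/\kappa$. In the second case, $t_k\ge(1-\sigma)\ell_k/\kappa$ and $\nu_k=1/\ell_k$. Apply Lemma 3.1(ii). ∎

**Remark 3.1.** (i) The second case covers Algorithm 1 for $m=1$. It also covers the unscaled PGMO, with parameter in $[\mu_1,L_1]$, on *balanced* problems. By these we mean problems in which all $\mu_i$ agree and all $L_i$ agree. All examples below are balanced.

(ii) For $g=0$ and $\sigma\ge1/2$, a bound of order $\kappa^2$ also follows from the usual Fejér argument (compare [8], and see [6] for a majorization-based analysis of scaled directions). The mixed function $E$ allows us to treat composite problems and the small values of $\sigma$ used in practice.

## 4 Slow convergence on quadratic problems

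The proof of Theorem 3.2 loses a factor $\kappa$ twice. A large $\alpha_i^k$ shortens the direction, and a small $\alpha_j^k$ can shorten the stepsize. We show that the BB rule can incur both losses at every iteration.

**Theorem 4.1.** *Fix $\sigma\in(0,1)$. In each case below there are problems with $g=0$, $n=m$ and arbitrarily large $\kappa$ whose objectives are positive definite quadratic forms with a common spectrum. In particular, $\mathcal P=\{0\}$. For a number $\rho$ with $1-\rho=\Theta(\kappa^{-2})$, the following statements hold.*

*(i) Let $m\ge3$ be odd. For a suitable pair $(x^{-1},x^0)$, Algorithm 1 satisfies $\|x^{k+1}\|=\rho\|x^k\|$ for all $k$. The nonmonotone search with any window at most $m-3$ generates the same iterates.*

*(ii) Let $m=5$. For a nonempty open set of pairs $(x^{-1},x^0)$, Algorithm 1 satisfies $\|x^{k+1}\|/\|x^k\|\to\rho$.*

*The implied constants depend only on $m$ and $\sigma$.*

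**Example 4.1.** For $m=3$, with indices modulo 3 and $\bar x$ the mean of the coordinates, the objectives are
$$f_j(x)=\tfrac12(2x_j-\bar x)^2+\tfrac12\|x-\bar x\mathbf 1\|^2+\tfrac K2(x_j-x_{j+1})^2,$$
where $K$ is large. The slow trajectory stays near the diagonal, and its directions are nearly proportional to the cyclic shifts of $-(2,5,5)$. The previous step, along $-(5,5,2)$, misses the stiff term of $f_0$. Thus $\alpha_0=O(1)$, while $\alpha_1$ and $\alpha_2$ have order $K$. The new direction, along $-(2,5,5)$, is short and almost tangent to a level set of $f_0$. It does meet the stiff term of $f_0$, which forces $t_k=O(1/K)$. The roles then rotate.

### 4.1 A cyclic family

Index coordinates and objectives by $\mathbb Z_m$. Let $Se_j=e_{j+1}$, $\Pi x=x-\bar x\mathbf 1$ and $G=I+\Pi$. Given a positive semidefinite matrix $Q$ with $Q\mathbf 1=0$ and a constant $C\ge0$, put $Q_j=S^jQS^{-j}$ and

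$$f_j(x)=\tfrac12\langle x,(B_j+KQ_j)x\rangle,\qquad B_j=(Ge_j)(Ge_j)^T+\Pi+CQ_{j-1}.\tag{5}$$

Then $B_j$ is positive definite, $B_j\mathbf 1=Ge_j$, and $f_{j+1}(Sx)=f_j(x)$. The Hessians have a common spectrum. Their least eigenvalue lies in $[\lambda_{\min}(B_0),1/m]$, so $\kappa=\Theta(K)$ when $Q\neq0$.

Write $x=\xi(\mathbf 1+z/K)$ with $\xi>0$ and $z\perp\mathbf 1$, and write $\alpha=Ka$. The Jacobian at $x$ is $\xi M$, where the $j$th row of $M$ is $(Ge_j+Q_jz+B_jz/K)^T$. When $M$ is invertible, put
$$p=M^{-1}a,\qquad v=p/\|p\|^2.$$
If $a\succ0$ and $M^{-T}p\succ0$, the solution of (2) is $d=-\xi v/K$. Indeed, this vector satisfies the optimality conditions

$$\langle\nabla f_j(x),d\rangle=-\alpha_j\|d\|^2\ \text{ for all }j,\qquad -d=\sum_j\lambda_j\frac{\nabla f_j(x)}{\alpha_j},\tag{6}$$

where the numbers $\lambda_j=a_j(M^{-T}p)_j/\|p\|^2$ are positive and sum to one.

A step of size $\tau$, followed by (1), gives $\xi^+=\rho\xi$ and

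$$\rho=1-\frac{\tau\bar v}K,\qquad z^+=\frac{z-\tau\Pi v}{\rho},\qquad a_j^+=\frac{\langle p,(Q_j+B_j/K)p\rangle}{\|p\|^2}.\tag{7}$$

We keep $K\tau$ fixed and define $T_\tau(z,a)=(S^{-1}z^+,S^{-1}a^+)$. Near $z=0$ and any $a\ne0$, this map extends smoothly to $\tau=0$, where
$$T_0(z,a)=(S^{-1}z,\Phi(z,a)),\qquad\Phi_j(z,a)=\frac{\langle p,Q_{j+1}p\rangle}{\|p\|^2}.$$
The map $\Phi$ depends on neither $C$ nor $K\tau$.

**Lemma 4.1.** *Suppose that $a^*\succeq0$ satisfies $\Phi(0,a^*)=a^*$, that its zero entries are exactly $a_0^*,\dots,a_W^*$ with $0\le W\le m-2$, and that $1$ is not an eigenvalue of $\partial_a\Phi(0,a^*)$.*

*Then $C$ and $K\tau$ can be chosen so that, for all small $\tau\in\{2^{-1},2^{-2},\dots\}$, the map $T_\tau$ has a fixed point $(0,a^*)+O(\tau)$. This fixed point generates a trajectory of Algorithm 1 with*
$$x^k=\rho^kS^kx^0,\qquad t_k=\tau,\qquad 1-\rho=\Theta(K^{-2}).$$
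*For every window at most $W$, the stepsize $\tau$ is strictly accepted and $2\tau$ is strictly rejected.*

*Proof.* Let $p^*=G^{-1}a^*$ and $\gamma_j=\langle p^*,B_{j+1}p^*\rangle/\|p^*\|^2>0$. The constant $C$ contributes $Ca_{j-1}^*$ to $\gamma_j$. It therefore increases $\gamma_0$ and leaves $\gamma_1,\dots,\gamma_W$ unchanged. Choose $C$, and then $K\tau$, so that

$$(1-\sigma)\gamma_0>\sum_{l=1}^W\gamma_l,\qquad K\tau\,a_{-1}^*=\tfrac32(1-\sigma)\gamma_0.\tag{8}$$

For $W=0$ we take $C=0$.

The derivative of $T_0$ is block triangular, and $S^{-1}$ has no eigenvalue $1$ on $\mathbf 1^\perp$. The implicit function theorem gives a fixed point $(z,a)=(0,a^*)+O(\tau)$ of $T_\tau$, smooth in $\tau$. At this point $p=p^*+O(\tau)$, and
$$\alpha_j=\frac{\langle p,(B_{j+1}+KQ_{j+1})p\rangle}{\|p\|^2}>0,\qquad M^{-T}p\to G^{-2}a^*=\tfrac14a^*+\tfrac34\overline{a^*}\,\mathbf 1\succ0.$$
Hence (6) and (7) apply. For $0\le j\le W$ we have $Q_{j+1}p^*=0$. Thus $K\langle p,Q_{j+1}p\rangle=O(\tau)$, and $\alpha_j\to\gamma_j$. The other $\alpha_j$ have order $K$.

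Take $\xi=1$, and define $x^k=\rho^kS^kx^0$, $\alpha^k=S^k\alpha$ and $d^k=\rho^kS^kd^0$ for all $k\in\mathbb Z$. By symmetry and homogeneity, these sequences satisfy (1), (2) and $x^{k+1}=x^k+\tau d^k$. Since $\bar v$ has a positive limit, $1-\rho=\Theta(K^{-2})$.

By the same symmetry, it suffices to check the line search at $k=0$, allowing up to $W$ earlier points of this sequence. The curvature of $f_j$ along $d^0$ is $\alpha_j^1=\alpha_{j-1}$. By (6), the left side of (3) minus its right side is

$$t\|d^0\|^2\big(\tfrac t2\alpha_{j-1}-(1-\sigma)\alpha_j\big).\tag{9}$$

At $t=\tau$ this is negative for small $\tau$:

- If $a_j^*>0$, then $\alpha_j\to\infty$ while $\tau\alpha_{j-1}$ is bounded.
- If $1\le j\le W$, then $\tau\alpha_{j-1}\to0$.
- If $j=0$, the bracket tends to $-\frac14(1-\sigma)\gamma_0$ by (8).

At $t=2\tau$ and $j=0$, expression (9) equals $\tau\|d^0\|^2((1-\sigma)\gamma_0+o(1))$. By convexity and (6), the nonmonotone search relaxes the test by at most
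$$f_0(x^{-W})-f_0(x^0)\le\sum_{l=1}^W\tau\alpha_l\|d^{-l}\|^2=\tau\|d^0\|^2\Big(\sum_{l=1}^W\gamma_l+o(1)\Big).$$
By (8), the stepsize $2\tau$ is strictly rejected, and hence so is every larger one. ∎

*Proof of Theorem 4.1(i).* Let $y_l=(-1)^l$ for $0\le l\le m-2$, and $y_{m-1}=0$. Since $m$ is odd, $y\perp\mathbf 1$. Take $Q=yy^T$, so that
$$\Phi_j(0,a)=\frac{\langle S^{j+1}y,a\rangle^2}{4\|G^{-1}a\|^2}.$$
For $b=e_{-1}+e_{-2}$ we have
$$\langle S^{j+1}y,b\rangle^2=(y_{-j-2}+y_{-j-3})^2=b_j.$$
As $\Phi(0,\cdot)$ is homogeneous of degree zero, a positive multiple $a^*$ of $b$ is a fixed point.

The rows of $\partial_a\Phi(0,a^*)$ with $j\notin\{-1,-2\}$ vanish. On the plane spanned by $e_{-1}$ and $e_{-2}$, we have $\Phi_{-1}/\Phi_{-2}=(a_{-1}/a_{-2})^{-2}$. The only nonzero eigenvalue is therefore $-2$. Apply Lemma 4.1 with $W=m-3$. ∎

### 4.2 An attracting slow trajectory

The eigenvalue $-2$ makes the preceding trajectory unstable. A different choice of $Q$ gives a stable one.

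*Proof of Theorem 4.1(ii).* Let $P_j$ be the orthogonal projector onto $\{x\in\mathbb R^5:x_j=0,\ \bar x=0\}$. Take $Q=P_{-1}$, so that $Q_j=P_{j-1}$. At $\tau=0$, put
$$w=Gp,\qquad N(w):=4\|p\|^2=\|w\|^2+\tfrac35\langle\mathbf 1,w\rangle^2.$$
Since $\Pi p=\Pi w/2$, we have
$$a_j=w_j+\tfrac12\langle P_{j-1}z,w\rangle,\qquad\Phi_j=\frac{\langle w,P_jw\rangle}{N(w)},\qquad\Pi v=\frac{2\Pi w}{N(w)}.$$
Let $b=\mathbf 1-e_0$. Then $P_0b=0$, and $\langle b,P_jb\rangle=3/4$ for $j\ne0$. Thus $a^*=cb$, with $cN(b)=3/4$, is a fixed point.

To linearize, write $a=c(b+A)$, $w=c(b+\delta)$ and $\Phi=c(b+A^+)$. A hat denotes the mean of the entries with indices $1,\dots,4$. To first order, the relative change of $N$ is $2(\hat\delta+\frac3{17}\delta_0)$. For $j\ne0$, the relative change of $\langle w,P_jw\rangle$ is $-2\delta_0+\frac83\hat\delta-\frac23\delta_j$. The linearized equations are therefore

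$$\delta_j=A_j+\zeta_j,\qquad\zeta_j:=\tfrac12(P_{j-1}z)_0,\tag{10}$$

$$A_0^+=0,\qquad A_j^+=-\tfrac{40}{17}\delta_0-\tfrac23(\delta_j-\hat\delta)\quad(j\ne0),\tag{11}$$

$$\mathrm d(\Pi v)=\tfrac83\,\Pi\big[\delta-2(\hat\delta+\tfrac3{17}\delta_0)b\big].\tag{12}$$

By (11), the eigenvalues of $\partial_a\Phi$ are $0$ and $-2/3$. Lemma 4.1 thus applies with $W=0$. The remaining eigenvalues of $DT_0$ are the fifth roots of unity $\omega\ne1$, each of them simple. We show that they move into the unit disk for small $\tau>0$.

Put $u=\omega^{-1}$. A right eigenvector for $\omega$ has $z_j=2\omega^j$ and $A=uA^+$. For this vector, $\zeta_1=0$ and $\zeta_j=1+\omega^{j-1}/4$ for $j\neq1$. Consequently,
$$\zeta_0=1+\tfrac u4,\qquad\sum_{j\ne0}u^j(\zeta_j-\hat\zeta)=\hat\zeta-\zeta_0=-\tfrac5{16}(1+u).$$
Solving (10) and (11) gives
$$\delta_0=\zeta_0,\qquad\hat\delta=\hat\zeta-\tfrac{40}{17}u\zeta_0,\qquad\delta_j-\hat\delta=\frac{3(\zeta_j-\hat\zeta)}{3+2u}\quad(j\ne0).$$

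The corresponding left eigenvector is the functional $(z,A)\mapsto\sum_ju^jz_j$. Its value on the right eigenvector is $10$. By (7), the $z$-component of $DT_\tau$ at the fixed point is
$$S^{-1}\big[\mathrm dz-\tau\,\mathrm d(\Pi v)\big]+O(\tau^2).$$
By (12) and the perturbation formula for a simple eigenvalue, $\omega$ moves to $\omega(1-\frac4{15}\tau\Lambda)+O(\tau^2)$, where
$$\begin{aligned}\Lambda&=\tfrac{23}{17}\delta_0+\hat\delta+\sum_{j\ne0}u^j(\delta_j-\hat\delta)\\&=\tfrac{10}{17}(1-u)(4+u)-\tfrac5{16}(1+u)\Big(1+\frac3{3+2u}\Big).\end{aligned}$$
With $\theta=\operatorname{Re}u\in[-1,1/3]$,
$$\begin{aligned}\operatorname{Re}\Lambda&=\tfrac{10}{17}(1-\theta)(5+2\theta)-\tfrac5{16}\Big(1+\theta+\frac{15(1+\theta)}{13+12\theta}\Big)\\&\ge\tfrac{20}{17}-\tfrac5{16}\big(\tfrac43+\tfrac65\big)>0.\end{aligned}$$

The fixed point is therefore attracting for small $\tau>0$. The positivity conditions for (6) and the line-search inequalities are strict. Hence, in a neighborhood of the fixed point, Algorithm 1 agrees with $T_\tau$ up to the cyclic relabeling. The initial state $(z,a)$ depends continuously on $(x^{-1},x^0)$. For an open set of initial pairs, the states thus converge to the fixed point, and $\|x^{k+1}\|/\|x^k\|\to\rho$. ∎

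## 5 Slow convergence with two objectives

**Theorem 5.1.** *For every $\sigma\in(0,1)$ there are $c_1,c_2,\kappa_0>0$ with the following property. For all $m\ge2$, $\kappa\ge\kappa_0$ and $N\in\mathbb N$, there are a balanced problem on $\mathbb R^3$, with $g=0$ and $L_i/\mu_i=\kappa$, and an initial pair for which Algorithm 1 satisfies*
$$\operatorname{dist}(x^k,\mathcal P)^2\ge c_1\Big(1-\frac{c_2}{\kappa^2}\Big)^kE(x^0)>0,\qquad0\le k\le N.$$

The trajectory in the proof repeats a cycle with $\Theta(\kappa)$ short steps and three unit steps. During the short steps, the two objectives take turns blocking the line search. The unit steps restore the initial configuration. A whole cycle reduces the distance to $\mathcal P$ by a fraction of order $1/\kappa$.

### 5.1 Reduction to a planar iteration

Let $h_1,h_2:\mathbb R^2\to\mathbb R$ be strongly convex, have Lipschitz gradients, and be positively homogeneous of degree two. Put $H=h_1+h_2$. Consider a sequence of nonzero points with

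$$X^{k+1}=X^k+t_kD^k,\qquad D^k=-\frac{\nabla H(X^k)}{\alpha_1^k+\alpha_2^k},\qquad t_k\in\{1,\tfrac12,\tfrac14,\dots\},\tag{13}$$

where $\alpha_i^k$ is the BB quotient of $h_i$ between $X^{k-1}$ and $X^k$. Define
$$\Gamma_i^k(t)=\frac{h_i(X^k+tD^k)-h_i(X^k)-t\langle\nabla h_i(X^k),D^k\rangle}{t\|D^k\|^2}.$$
Call the sequence *admissible* if, for every $k\ge0$:

- $\Gamma_i^k(t_k)<(1-\sigma)\alpha_i^k$ for both $i$;
- if $t_k<1$, then $\Gamma_i^k(2t_k)>(1-\sigma)\alpha_i^k$ for some $i$.

**Lemma 5.1.** *Let $(X^k)_{k\ge-1}$ be admissible. On $\mathbb R\times\mathbb R^2$, put*
$$f_1(v,X)=\tfrac14v^2+v+h_1(X),\qquad f_2(v,X)=\tfrac14v^2-v+h_2(X).$$
*Start Algorithm 1 from $x^{-1}=(0,\epsilon X^{-1})$ and $x^0=(0,\epsilon X^0)$. Then $x^k/\epsilon\to(0,X^k)$ as $\epsilon\downarrow0$, for each fixed $k$.*

*Proof.* Write points as $(\epsilon^2V,\epsilon X)$, and divide function values and squared norms by $\epsilon^2$. The objectives become $\frac14\epsilon^2V^2\pm V+h_i(X)$, and the squared norm becomes $\epsilon^2V^2+\|X\|^2$. At $\epsilon=0$, subproblem (2) is
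$$\min_{D_V,D}\ \max\Big\{\frac{D_V+\langle\nabla h_1,D\rangle}{\alpha_1},\ \frac{-D_V+\langle\nabla h_2,D\rangle}{\alpha_2}\Big\}+\frac12\|D\|^2.$$
Minimization in $D_V$ makes both quotients equal to $\langle\nabla H,D\rangle/(\alpha_1+\alpha_2)$. So the minimizer is unique, its $D$-component is the one in (13), and both quotients equal $-\|D\|^2$. Test (3) then reads $\Gamma_i^k(t)\le(1-\sigma)\alpha_i^k$.

We argue by induction on $k$. If the rescaled iterates up to index $k$ converge, then so do the quotients (1), because $X^k\ne X^{k-1}$. The subproblem objectives are finite convex functions that converge to one with a unique minimizer, so their minimizers converge. The strict inequalities in the definition of admissibility force the stepsize $t_k$ for small $\epsilon$. This gives convergence at index $k+1$. ∎

The sum $\alpha_1^k+\alpha_2^k$ is the BB quotient of $H$. Once the $t_k$ are prescribed, (13) therefore depends on $H$ alone. We first construct $H$ and a trajectory, and then split $H$ to make that trajectory admissible.

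### 5.2 Proof of Theorem 5.1

**Step 1: The functions.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $r:\mathbb R\to\mathbb R$ be bounded, continuous and piecewise linear, with $0\le r'\le1$. For $X=(\xi,y)$ with $\xi>0$, put $\theta=y/\xi$ and $s=K\theta$, and define
$$U_r(X)=\xi^2\Psi(\theta),\qquad\Psi(\theta)=\frac{\chi(\theta)}K\int_0^{K\theta}r.$$
Set $U_r=0$ for $\xi\le0$. The function $U_r$ has a Lipschitz gradient. For $\xi>0$, off finitely many rays,
$$\nabla^2U_r=\Psi''\begin{pmatrix}\theta^2&-\theta\\-\theta&1\end{pmatrix}+\begin{pmatrix}2\Psi-2\theta\Psi'&\Psi'\\\Psi'&0\end{pmatrix}.$$
The quantities $\Psi$, $\Psi'$ and $\Psi''-K\chi r'(s)$ are bounded by an absolute constant times $\|r\|_\infty$. If $\|r\|_\infty$ is small enough, then, uniformly in $K$,

$$\Big\|\nabla^2U_r-K\chi(\theta)r'(s)\begin{pmatrix}\theta^2&-\theta\\-\theta&1\end{pmatrix}\Big\|\le0.01.\tag{14}$$

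Fix $c\in(0,0.1)$ sufficiently small, depending only on $\sigma$. In particular, require that $8c^{2/3}<(1-\sigma)/200$ and that (14) holds whenever $\|r\|_\infty\le2c^{1/3}$. For small $\tau\in\{2^{-1},2^{-2},\dots\}$ and a parameter $q\in[c^{1/3},2c^{1/3}]$, set
$$K=\frac{0.9(1-\sigma)}{c^2\tau},\qquad r(s)=\max\{-q,\min\{s,c\}\},\qquad H=\tfrac12\|X\|^2+U_r.$$
From now on, implied constants may depend on $c$ and $\sigma$.

Let $\xi_k,s_k$ be the coordinates of $X^k$, and put
$$\beta_k=\frac{\alpha_1^k+\alpha_2^k}K,\qquad\eta_k=\frac{t_k}{\beta_k},\qquad\pi_k=\frac{r(s_k)^2}{1+r(s_k)^2}.$$
For bounded $s$, we have $\nabla H=\xi\,(1+O(\tau),\,r(s)+O(\tau))$. As long as $s_k$ and $\eta_k$ are bounded, (13) therefore gives

$$\frac{\xi_{k+1}}{\xi_k}=1-\frac{\eta_k}K(1+O(\tau)),\qquad s_{k+1}=s_k-\eta_k\big(r(s_k)+O(\tau)\big).\tag{15}$$

By (14), the second derivative of $H$ in the unit direction of this step is $K\pi_kr'(s)+O(1)$. Along the step, $s$ is monotone, and its speed is constant up to a factor $1+O(\tau)$. Averaging gives

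$$\beta_{k+1}=\pi_k\,\frac{r(s_k)-r(s_{k+1})}{s_k-s_{k+1}}+O(\tau).\tag{16}$$

**Step 2: The short steps.** Put $\xi_0=1$, $s_0=0.95c$ and $b=0.9c$. Let $\beta_0$ range over a compact subset of $(0,\infty)$, to be fixed in Step 3. Define $T>0$ by $e^{2T}=(1+s_0^2)/(1+b^2)$. Choose an odd integer $J$ with $|J-T/\tau|\le1$, and prescribe $t_0=\dots=t_{J-1}=\tau$.

The first step decreases $s$ by $O(\tau)$. For $k\ge1$, while the iterates remain in $[0.8c,c]$, equations (15) and (16) give
$$s_{k+1}=s_k-\tau\frac{1+s_k^2}{s_k}+O(\tau^2),$$
and hence
$$1+s_{k+1}^2=(1+s_k^2)\big(1-2\tau+O(\tau^2)\big).$$
By induction, the iterates remain in that interval through index $J$. They decrease strictly, and
$$s_J=b+O(\tau),\qquad\beta_J=\frac{b^2}{1+b^2}+O(\tau).$$

**Step 3: Closing the cycle.** Prescribe $t_J=t_{J+1}=t_{J+2}=1$, and put
$$\eta'=\frac{(1+b^2)^2}{b^3(b+q)},\qquad\eta''=\eta'\,\frac{1+q^2}{q(q+c)}.$$
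For small $c$, we have $-1/b<-q$ and $-1/b+q\eta'>c$. Equations (15) and (16) give the following values, up to errors $O(\tau)$ that are uniform in $q$ and $\beta_0$.

| $k$ | $s_k$ | $\beta_k$ |
|---|---|---|
| $J+1$ | $-1/b$ | $1/\eta'$ |
| $J+2$ | $-1/b+q\eta'$ | $1/\eta''$ |
| $J+3$ | $\Sigma(q):=-\dfrac1b+\eta'\dfrac{q^3-c}{q(q+c)}$ | $\mathcal B(q):=\dfrac{c\,(c-r(\Sigma(q)))}{(1+c^2)\eta''}$ |

We have $\Sigma(c^{1/3})=-1/b$, while $\Sigma(2c^{1/3})\sim7/(8b^3)$ as $c\downarrow0$. Hence there is an interval $[q_-,q_+]$ with $\Sigma(q_-)=0.94c$ and $\Sigma(q_+)=0.96c$, on which $\Sigma$ stays between these values. On this interval $\mathcal B$ is continuous and positive. Choose $[\beta_-,\beta_+]\subset(0,\infty)$ containing its range in the interior.

The map
$$(q,\beta_0)\mapsto(s_{J+3}-s_0,\ \beta_{J+3}-\beta_0)$$
is continuous on $[q_-,q_+]\times[\beta_-,\beta_+]$. For small $\tau$, its first component has opposite signs on the sides $q=q_\pm$. Its second component has opposite signs on the sides $\beta_0=\beta_\pm$. By the Poincaré–Miranda theorem it has a zero, which we now fix.

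Then $X^{J+3}=\rho X^0$. Since $\sum_{k=0}^{J+2}\eta_k=\Theta(1)$, equation (15) gives $1-\rho=\Theta(1/K)$. By homogeneity, setting
$$X^{k+J+3}=\rho X^k,\qquad t_{k+J+3}=t_k$$
defines a solution of (13) for all $k\in\mathbb Z$.

**Step 4: Splitting $H$.** Define a weight $w(s)$ as follows.

| Interval | $w$ |
|---|---|
| $(s_0,\infty)$ | $0$ |
| $(s_{k+1},s_k)$, $0\le k\le J-2$ | $1$ for even $k$, $0$ for odd $k$ |
| $(s_J,s_{J-1})$ | $0.99$ |
| $(-\infty,s_J)$ | $1/2$ |

Let $r_1'=wr'$ and $r_2'=(1-w)r'$, with $r_1(0)=r_2(0)=0$. Put
$$h_i=\tfrac14\|X\|^2+U_{r_i}.$$
Then $h_1+h_2=H$ and $|r_i|\le|r|$. By (14), each $h_i$ is $0.49$-strongly convex and $(2K+1)$-smooth. Its second derivative in the unit direction of step $k$ is

$$K\pi_kr_i'(s)+O(1).\tag{17}$$

By homogeneity, it suffices to verify admissibility over one cycle.

*Short steps.* Let $0\le k<J$. Take $i=1$ if $k$ is even, and $i=2$ if $k$ is odd. Along the preceding step we have $r_i'=0$. This includes $k=0$, where the preceding step runs from $s_{J+2}>c$ down to $s_0$. Hence (14) gives
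$$0.49\le\alpha_i^k\le0.51.$$

Along step $k$, the slope $r_i'$ is constant and equals $1$ or $0.99$. Also, $\pi_k/c^2\in[0.8,1]$ for small $\tau$. Thus $\vartheta:=\tau K\pi_kr_i'$ satisfies
$$0.71(1-\sigma)\le\vartheta\le0.9(1-\sigma).$$
By (17),
$$\Gamma_i^k(\tau)=\tfrac12\vartheta+O(\tau)<0.49(1-\sigma).$$
Bounding $h_i$ below by its tangent at $X^{k+1}$ gives
$$\Gamma_i^k(2\tau)\ge\tfrac34\vartheta+O(\tau)>0.51(1-\sigma).$$
So objective $i$ strictly accepts $\tau$ and strictly rejects $2\tau$. The other objective $j$ has $r_j'\le0.01$ on this step, so $\Gamma_j^k(\tau)\le0.005(1-\sigma)+O(\tau)$. It strictly accepts $\tau$ because $\alpha_j^k\ge0.49$.

*Unit steps.* Let $k\in\{J,J+1,J+2\}$. Each $r_i$ accounts for a fraction at least $0.01$ of the variation of $r$ over the preceding step. Indeed, in the three cases these fractions are at least $0.01$, $1/2$ and $q/(2q+2c)$. By (16) and (17),
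$$\alpha_i^k\ge(0.01+O(\tau))K\beta_k.$$
Up to $O(\tau)$, the three ratios $\beta_{k+1}/\beta_k$ are
$$\frac{b(b+q)}{1+b^2},\qquad\frac{q(q+c)}{1+q^2},\qquad\frac{c(c-s_0)}{1+c^2}.$$
Each is at most $2q^2<(1-\sigma)/200$. For small $\tau$, convexity now yields
$$\Gamma_i^k(1)\le\alpha_i^{k+1}\le K\beta_{k+1}<(1-\sigma)\alpha_i^k.$$
The sequence is therefore admissible.

**Step 5: Conclusion.** The numbers $\xi_k$ decrease, $J=\Theta(K)$ and $1-\rho=\Theta(1/K)$. Hence, for a constant $C'$ and all large $K$,
$$\|X^k\|\ge\xi_k\ge\rho^{\,1+k/(J+3)}\ge\tfrac12(1-C'/K^2)^k.$$
Apply Lemma 5.1. Both $h_i$ are uniquely minimized at $0$, so every Pareto solution has $X=0$. For small $\epsilon$, it follows that
$$\operatorname{dist}(x^k,\mathcal P)\ge\tfrac14\epsilon\,(1-C'/K^2)^k,\qquad0\le k\le N.$$

If $z=(v,X)$ satisfies $F(z)\preceq F(x^0)$, adding the two inequalities gives
$$0\le\tfrac12v^2+H(X)\le\epsilon^2H(X^0)=O(\epsilon^2).$$
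Thus $\|z\|=O(\epsilon)$. Bounding the minimum in $\Delta$ by the average also gives $\Delta(x^0,z)=O(\epsilon^2)$. Therefore $0<E(x^0)=O(\epsilon^2)$.

The allowed values of $K$ form a geometric sequence with ratio 2. Given a large $\kappa$, take the largest one with $2K+1\le0.49\kappa$, and use the constants $\mu_i=0.49$ and $L_i=0.49\kappa$. This proves the theorem for $m=2$. For $m>2$, repeat one objective, which changes neither the iterates nor $E$ and $\mathcal P$. ∎

**Corollary 5.1.** *Fix $\sigma\in(0,1)$ and $m\ge2$. For all sufficiently large $\kappa$ and small $\varepsilon$, the worst-case number of iterations of Algorithm 1 needed to reach $u_0^\mu(x^k)\le\varepsilon E(x^0)$ is*
$$\Theta\big(\kappa^2\log(1/\varepsilon)\big).$$
*The same holds with $E(x^k)$ or $\operatorname{dist}(x^k,\mathcal P)^2$ in place of $u_0^\mu(x^k)$. The constants depend only on $\sigma$.*

*Proof.* Combine Proposition 2.1 with Theorems 3.2 and 5.1. ∎

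## 6 Scaled proximal gradient method with safeguarded BB scaling

In both constructions, the BB rule forgets the curvature of an objective shortly before it is needed again. Linear dependence on $\kappa$ can be obtained by re-solving the subproblem inside a backtracking loop [4]. One can also keep nondecreasing curvature estimates, as in [2] and, separately for each objective, in [10]. We show that such estimates are needed only after a shortened step.

**Algorithm 2** (SPGMO with safeguarded BB scaling). Compute $\alpha^0$ by (1), and set $\ell=\alpha^0$. Run Algorithm 1 with the following change for $k\ge1$.

- If $t_{k-1}=1$, choose $\alpha^k$ by (1).
- If $t_{k-1}<1$, take $\alpha^k=\ell$. After the line search, double $\ell_i$ for each objective $i$ that rejected $t=1$.

Each iteration still consists of one subproblem and one line search. No $\mu_i$ or $L_i$ is required.

**Theorem 6.1.** *With $k_0=1+m\log_2(\kappa/(1-\sigma))$, Algorithm 2 satisfies*
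$$E(x^k)\le\Big(1-\frac{\sigma(1-\sigma)}\kappa\Big)^{(k-k_0)/2}E(x^0).$$

*Proof.* By Lemma 3.1(i), $\ell_i$ is doubled only when $\ell_i<L_i/(2(1-\sigma))$. Hence $\mu_i\le\ell_i\le L_i/(1-\sigma)$ throughout, and the same bounds hold for $\alpha_i^k$. It follows that at most $k_0-1$ iterations use $\ell$ and take a shortened step.

Every BB iteration except the first follows a unit step. If $U$ of the first $k$ steps are unit steps, then $k\le U+(U+1)+(k_0-1)$. Thus $U\ge(k-k_0)/2$. By Lemma 3.1(ii), no step increases $E$, and each unit step multiplies it by at most $1-\sigma(1-\sigma)/\kappa$. ∎

## 7 Conclusions

BB scaling makes the multiobjective proximal gradient method insensitive to the units of the objectives. It can, however, introduce an imbalance of order $\kappa$ into a balanced problem. Its worst-case complexity is $\Theta(\kappa^2\log(1/\varepsilon))$ as soon as there are two objectives. The rate suggested in [5] therefore fails for this method, and a small safeguard recovers its order. Our lower bounds concern large $\kappa$ and suitably chosen initial pairs, so they are compatible with the good average performance reported in [3–5].

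The following questions remain open.

- The bi-objective example is not quadratic. What is the worst-case exponent of $\kappa$ for two quadratic objectives?
- Theorem 4.1(i) uses more objectives as the window grows. For a fixed number of objectives, can a long window or an average-type nonmonotone search lower the exponent?
- The open set in Theorem 4.1(ii) may be small. How does the iteration count depend on $\kappa$ and $m$ for random initial data?

## References

1. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. 8, 141–148 (1988)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. 2, 183–202 (2009)
3. Chen, J., Tang, L., Yang, X.: A Barzilai-Borwein descent method for multiobjective optimization problems. European J. Oper. Res. 311, 196–209 (2023)
4. Chen, J., Tang, L., Yang, X.: Barzilai-Borwein proximal gradient methods for multiobjective composite optimization problems with improved linear convergence. arXiv:2306.09797 (2023)
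5. Chen, J., Tang, L., Yang, X.: Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253 (2024)
6. Chen, J., et al.: Descent methods for vector optimization problems: a majorization-minimization perspective. arXiv:2407.13245
7. Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. 51, 479–494 (2000)
8. Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. 34, 949–959 (2019)
9. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. 23, 707–716 (1986)
10. Jiang, S.: Auto-conditioned gradient descent methods for multiobjective optimization. arXiv:2611.17949 (2026)
11. Li, D., Jiang, X., Hong, M.: Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579 (2026)
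12. Tanabe, H., Fukuda, E.H., Yamashita, N.: Proximal gradient methods for multiobjective optimization and their applications. Comput. Optim. Appl. 72, 339–361 (2019)
13. Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. 17, 333–350 (2023)
14. Yang, S., Yuan, Y.: The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839 (2026)
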